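# A Short Proof of the LSE-RMax Guarantee for Ergodic Factored MDPs of Unknown In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, complete proof of the sample complexity guarantee for LSE-RMax, the algorithm of Chakraborty and Stone (2011) for ergodic factored MDPs of unknown in-degree. One argument covers both the sequential and the general structure learning problem, and it cites only textbook concentration inequalities. For factors of any fixed arity it recovers both published bounds, with $\epsilon^{-5}$ in place of $\epsilon^{-7}$. Three numerical settings of the algorithm are adjusted. An example shows that with the printed settings the guarantee cannot hold uniformly in the arity.

## 1. Introduction

In a factored-state MDP (FMDP), a state consists of $n$ factors with $d$ values each, and the next value of a factor depends on at most $K$ parent factors. A learner would like its sample complexity to be exponential only in the in-degree $K$.

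Kearns and Koller (1999) achieved this when the parents are given. Strehl et al. (2007) and Diuk et al. (2009) learn the parents but take $K$ as input. Chakraborty and Stone (2011), henceforth CS, replace this input by a condition on the planning horizon $T$. Their Theorem 5.1 says that, with probability at least $1-3\delta$, LSE-RMax attains return at least $U^*-6\epsilon-\delta$ in

$$O\Big(\frac{n^4K^3|A|d^KT^3}{\epsilon^7}\log\frac{n^2|A|d^K}{\delta}\,\log^2\frac1\delta\Big)\tag{1}$$

steps when the parents head a known ordering, and in

$$O\Big(\binom n{2K}\frac{n^5K^2|A|d^{2K}T^3}{\epsilon^7}\log\frac{n^2|A|d^{2K}}{\delta}\,\log^2\frac1\delta\Big)\tag{2}$$

steps in general. Later results use other hypotheses. Guo and Brunskill (2017) need a diameter bound and a superset assumption, and the regret bound of Rosenberg and Mansour (2021) depends on the diameter. The only argument I know for (1) and (2) is that of CS. It treats the two problems in turn and defers most of the planning analysis to that of RMax (Brafman & Tennenholtz, 2003).

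The proof here consists of three short lemmas and a count of visits. The planning analysis reduces to one quantity: the reward earned before meeting an unknown state-action pair, plus twice the probability of meeting one.

The hypotheses, model selection rule and exploration schedule are those of CS. Three numerical settings differ, each at a point where their sketch has a gap.

1. The visit threshold $m_k$ is larger, by a factor $O(d^2k)$ for $k\ge1$. Errors must be summed over model sizes and converted from the maximum norm to total variation.
2. The tolerance $\sigma_k$ is evaluated at the thresholds instead of the current counts. Hoeffding's bound does not apply directly at a data-dependent count.
3. The exploration bonus is $2T$ instead of $T$, which amounts to handing the planner halved rewards. The condition on $T$ concerns plans made without bonuses, and the doubling lets us apply it as stated.

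I do not prove the guarantee for the printed settings. Also, the constants in (1) and (2) come out proportional to $d^2$, although they are absolute when $d\le1/\epsilon$. Section 6 shows that the printed statement is false unless its constant may depend on $d$.

Section 2 fixes notation, Sections 3–5 contain the proof, Section 6 gives the example, and Section 7 concludes.

## 2. Background and Concepts

States lie in $\{1,\dots,d\}^n$. Thus $d\ge2$ is the number of values of a factor, as in the counting done by CS. The action set is $A$, and the rewards $R(s,a)\in[0,1]$ are known. After action $a$ in state $s$ the factors move independently, factor $i$ according to a distribution $P_{i,a}(s)$. This distribution depends only on the factors in a set $Par_{i,a}$ of size at most $K$, where $1\le K\le n$. We write $s_Y$ for the restriction of $s$ to a set $Y$ of factors.

*Return* means time-averaged reward, and $U^*$ is the asymptotic return of an optimal policy $\pi^*$. The horizon $T$ is the $\epsilon$-return mixing time of $\pi^*$. We use ergodicity and mixing only through one consequence: from every state, $\pi^*$ has expected $T$-step return at least $U^*-\epsilon$. We assume $\epsilon<1/6$ and $\delta<1/3$, since otherwise the guarantee is trivial.

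A *model* specifies a set $\hat{Par}_{i,a}$ for each $(i,a)$, together with distributions $\hat P_{i,a}(s)$ that depend only on that set. It is *sufficient* if $Par_{i,a}\subseteq\hat{Par}_{i,a}$ for all $(i,a)$. Its *plan* is the optimal $T$-step policy computed in it by value iteration. The hypothesis of CS is the following.

**Condition 1.** *Whatever the start state, the plan of an insufficient model has expected return below $U^*-3\epsilon$ in the true FMDP.*

We use three standard facts.

- **Hoeffding (1963), Azuma (1967).** A centered variable $X$ lying in an interval of length $r$ satisfies $\mathbf E e^{\lambda X}\le e^{\lambda^2r^2/8}$. For adapted $X_1,\dots,X_M\in[0,r]$, the sum falls short of the sum of conditional means by $xM$ or more with probability at most $e^{-2Mx^2/r^2}$.
- **Ville (1939).** A nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.
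- **Chernoff's bound.** If $J$ adapted 0/1 variables each have conditional mean at least $p$, their sum exceeds $pJ/2$ with probability at least $1-e^{-pJ/8}$.

## 3. Structure Learning Problems

The two problems differ only in the *candidates* for $Par_{i,a}$.

- In the Sequential Structure Learning Problem (SSLP), they are the $C=n+1$ prefixes of a given ordering, which may depend on $(i,a)$. Put $L=K$.
- In the general Structure Learning Problem (SLP), they are all $C=2^n$ sets of factors. Put $L=\min(2K,n)$.

In both cases $Par_{i,a}$ is a candidate, and any two candidates of size at most $K$ lie in a common candidate of size $L$.

### 3.1. Structure Learning Algorithm

Set $\theta=\epsilon/11$ and

$$\alpha_k=\frac{\theta}{3ndT(k+1)^{3/2}},\qquad \sigma_k=\alpha_k+\alpha_{k+1},\qquad m_k=\Big\lceil\frac1{2\alpha_k^2}\ln\frac{2n|A|Cd^{k+1}}{\delta}\Big\rceil .$$

None of these depends on $K$. The $m_k$ are nondecreasing, and $\sum_k\alpha_k<\theta/(ndT)$.

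Fix $(i,a)$. The *counter* $c(a,Y,b)$ records how often $a$ has been taken in a state with $s_Y=b$. Let $M_Y(b)$ be the empirical distribution of the next value of factor $i$ on those occasions.

A *link* is a pair of candidates $Y\subset Y'$ of sizes $k$ and $k+1$. It *passes* if

$$\|M_Y(b_Y)-M_{Y'}(b)\|_\infty<\sigma_k\quad\text{whenever }c(a,Y',b)\ge m_{k+1}.$$

This is the test $\Delta_k<\sigma_k$ of CS. For candidates $Z\subseteq Y$, the *chain* from $Z$ to $Y$ adds the missing factors one at a time in a fixed order (the given order, for SSLP). A candidate $Z$ is *accepted* if every link on every chain from $Z$ passes. The set of all factors is always accepted.

The algorithm selects a smallest accepted $Z$. At state $s$ it predicts $M_Z(s_Z)$ if $c(a,Z,s_Z)\ge m_{|Z|}$, and $\perp$ otherwise. This describes Algorithms 2 and 3 of CS. (I read line 11 of Algorithm 3 as their prose describes it: a model is rejected only in favor of a larger one.) The *current model* consists of these predictions, with each $\perp$ replaced by the uniform distribution. Its parent sets are the selected sets.

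### 3.2. Accuracy of the Predictions

Let $E$ be the event that at all times, for every $(i,a)$, every candidate $Y\supseteq Par_{i,a}$ and every $s$,

$$c(a,Y,s_Y)\ge m_{|Y|}\ \Longrightarrow\ \|M_Y(s_Y)-P_{i,a}(s)\|_\infty<\alpha_{|Y|}.$$

**Lemma 3.1.** $\mathbf{Pr}[E]\ge1-\delta$.

*Proof.* Fix $i$, $a$, such a $Y$ of size $k$, a value $b$ of $Y$, and an outcome $v$. At each visit counted by $c(a,Y,b)$, the outcome $v$ has the same conditional probability $p$. Let $c_t$ be the number of these visits up to time $t$, and let $S_t$ be the number producing $v$, minus $pc_t$.

By Hoeffding's bound, $\exp(\pm4\alpha_kS_t-2\alpha_k^2c_t)$ are supermartingales. If ever $c_t\ge m_k$ and $|S_t|\ge\alpha_kc_t$, one of them reaches $e^{2\alpha_k^2m_k}$. By Ville's inequality, this has probability at most $\delta/(n|A|Cd^{k+1})$. Sum over $v,b,Y,a,i$. □

Call $(s,a)$ *$k$-known* if $c(a,Y,s_Y)\ge m_k$ for every $i$ and every candidate $Y$ of size $k$ for $(i,a)$. *Known* means $L$-known. A known pair stays known. A model is *accurate* at $(s,a)$ if its next-state distribution there is within $\theta/T$ of the true one in total variation.

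The next proof combines the telescoping sum of CS with the comparison through a common superset, which is due to Strehl et al. (2007).

**Lemma 3.2.** *On $E$, at all times:*

*(a) at a known pair, no prediction is $\perp$ and the current model is accurate;*

*(b) if the current model is sufficient, it is accurate at every pair where no prediction is $\perp$.*

*Proof.* Total variation is subadditive over independent factors, and for one factor it is at most $d/2$ times the maximum norm. So it suffices to bound each prediction's error in the maximum norm by $2\sum_k\alpha_k$. For (b), this is immediate from $E$.

For (a), fix $i$. On a chain from $Par_{i,a}$, the two estimates compared in a link are within $\alpha_k$ and $\alpha_{k+1}$ of the same distribution. Hence $Par_{i,a}$ is accepted, and the selected $Z$ has size at most $K$.

Take a candidate $Y\supseteq Z\cup Par_{i,a}$ of size $L$. Since $(s,a)$ is known, every set on the chain from $Z$ to $Y$ has count at least $m_L$ at $s$. So the prediction is not $\perp$, and the test of every link applies at $s$. As $Z$ is accepted,

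$$\|M_Z(s_Z)-P_{i,a}(s)\|_\infty\le\sum_{k=|Z|}^{L-1}\sigma_k+\alpha_L\le2\sum_k\alpha_k.\qquad\square$$

## 4. Planning with an Exploration Bonus

Given a model $\hat P$ and a set $\mathcal F$ of *flagged* pairs, the *optimistic policy* is the $T$-step policy that is greedy for

$$Q_0=0,\qquad Q_t(s,a)=\begin{cases}2T&\text{if }(s,a)\in\mathcal F,\\ R(s,a)+\sum_{s'}\hat P(s,a,s')\max_{a'}Q_{t-1}(s',a')&\text{otherwise.}\end{cases}$$

Fix a start state, and run a policy $\mu$ for $T$ steps in the true FMDP. Let $q(\mu)$ be the probability that it executes a flagged pair. Let $G(\mu)$ be the expected reward collected before the first flagged pair (all the reward, if there is none), divided by $T$. The expected return $U(\mu)$ satisfies

$$G(\mu)\le U(\mu)\le G(\mu)+q(\mu).\tag3$$

The same holds for the corresponding quantities $\hat G,\hat q,\hat U$ in any model. The recursion above is dynamic programming for the objective $\hat G+2\hat q$, so the optimistic policy maximizes that objective.

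Suppose a model is accurate outside $\mathcal F$. Couple the runs of $\mu$ in the model and in the true FMDP so that each transition from an unflagged pair separates them with probability at most $\theta/T$. Except with probability $\theta$, they agree up to and including the first flagged pair, or throughout if there is none. This gives a form of the simulation lemma of Kearns and Singh (2002):

$$|\hat G(\mu)-G(\mu)|\le\theta,\qquad|\hat q(\mu)-q(\mu)|\le\theta.\tag4$$

**Lemma 4.1.** *Let $\pi$ be the optimistic policy of a model accurate outside $\mathcal F$. Then*

*(a) $G(\pi)+2q(\pi)\ge U^*-\epsilon-6\theta$;*

*(b) under Condition 1, if $q(\pi)\le\theta$, then every model accurate outside $\mathcal F$ is sufficient.*

*Proof.* Let $W=\max_\mu\,[G(\mu)+2q(\mu)]$. Taking $\mu=\pi^*$ in (3) gives $W\ge U^*-\epsilon$. By (4), $\pi$ maximizes a function within $3\theta$ of $G+2q$. Hence $G(\pi)+2q(\pi)\ge W-6\theta$, which proves (a).

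In (b) we therefore have $G(\pi)\ge W-8\theta$. Take any model accurate outside $\mathcal F$, with expected returns $\hat U$ and plan $\mu$. By (3) and (4),

$$G(\mu)+q(\mu)\ \ge\ \hat U(\mu)-2\theta\ \ge\ \hat U(\pi)-2\theta\ \ge\ G(\pi)-3\theta\ \ge\ W-\epsilon .$$

Consequently

$$U(\mu)\ \ge\ G(\mu)=2\,[G(\mu)+q(\mu)]-[G(\mu)+2q(\mu)]\ \ge\ W-2\epsilon\ \ge\ U^*-3\epsilon .$$

By Condition 1, the model is sufficient. □

Part (a) is a version of the explore-or-exploit principle of RMax. The last step of (b) adapts the doubling of a penalty weight, a familiar device in constrained optimization. Enlarged optimistic rewards also appear in Szita and Lőrincz (2008).

## 5. LSE-RMax

LSE-RMax proceeds in phases of $T$ steps. A phase may end early once a flagged pair has been executed. Each phase follows the optimistic policy of the model that is current at its start.

- A *regular* phase flags the pairs at which some prediction is $\perp$.
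- After every $\phi=\lceil(1-4\epsilon)/\epsilon\rceil$ regular phases comes one *exploratory* phase. It draws $k$ uniformly from $\{0,\dots,n\}$ and also flags the pairs that are not $k$-known.

Note that $1/(2\epsilon)\le\phi+1\le1/\epsilon$. Below, conditional probabilities and means are taken given the history, never given $E$. The event $E$ serves only to guarantee properties of that history.

**Few phases escape.** A phase *escapes* if it executes a pair that was not known at its start. The first such pair increments a counter that belongs to a candidate of size $L$ and is still below $m_L$. So at most $B$ phases ever escape, where

$$B=n|A|d^Km_K\ \ \text{(SSLP)},\qquad B=\binom nL|A|d^Lm_L\ \ \text{(SLP)}.$$

Since $B\ge m_L\ge2\ln(1/\delta)$, we have $e^{-B/2}\le\delta$.

**The parents are found and kept.** An exploratory phase is *quiet* if it draws $k=L$ and then has conditional escape probability at most $\theta$. Each exploratory phase is quiet or escapes with conditional probability at least $\theta/(n+1)$. Let $J=\lceil4(n+1)B/\theta\rceil$. By Chernoff's bound, except with probability $e^{-B/2}\le\delta$, more than $2B$ of the first $J$ exploratory phases are quiet or escape. At least one of them is then quiet.

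On $E$, Lemma 3.2(a) shows that this quiet phase flags exactly the pairs not known at its start. It also shows that its model, and every later current model, is accurate outside that set. By Lemma 4.1(b), all these models are sufficient.

**The remaining regular phases are nearly optimal.** Let $X_j\in[0,3]$ be the reward of phase $j$ divided by $T$, plus 2 if the phase escapes. Consider a regular phase after the quiet one. By Lemma 3.2, its model is accurate outside the flagged set, and executing a flagged pair is an escape. Lemma 4.1(a) therefore gives

$$\mathbf E[X_j\mid\text{history}]\ge U^*-\epsilon-6\theta.\tag5$$

Fix $N\ge N_0:=T\lceil J/\epsilon^2\rceil$. The first $N$ steps contain the first $M=\lfloor N/T\rfloor\ge J/\epsilon^2$ phases. Inequality (5) covers all of these except at most $J(\phi+1)+M/(\phi+1)\le3\epsilon M$, and each exception falls short of it by at most 1.

Since $\theta^2M\ge J/121\ge4B$, the Azuma–Hoeffding bound shows that, outside a further event of probability $e^{-2\theta^2M/9}\le\delta$,

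$$\sum_{j\le M}X_j\ge M(U^*-4\epsilon-7\theta).$$

Escapes contribute at most $2B$ to this sum, and $N<T(M+1)$. The return over $N$ steps is thus at least $U^*-4\epsilon-7\theta-(2B+1)/M$. As $(2B+1)/M\le\theta$, this exceeds $U^*-5\epsilon$.

We have excluded three events, each of probability at most $\delta$. Finally, $N_0=O(nTB/\epsilon^3)$ and

$$m_L=O\Big(\frac{d^2n^2K^3T^2}{\epsilon^2}\log\frac{n|A|Cd^L}{\delta}\Big),$$

where $C=2^n$ costs a factor $O(n)$ for SLP. This proves the main theorem.

**Theorem 5.1.** *Suppose $T$ satisfies Condition 1, and run LSE-RMax with the settings above. For every start state and every $N\ge N_0$, with probability at least $1-3\delta$ its return over the first $N$ steps is at least $U^*-5\epsilon$. With absolute implied constants,*

$$N_0=O\Big(d^2\cdot\frac{n^4K^3|A|d^KT^3}{\epsilon^5}\log\frac{n^2|A|d^K}{\delta}\Big)\quad\text{for SSLP},$$

$$N_0=O\Big(d^2\cdot\binom nL\frac{n^4K^3|A|d^LT^3}{\epsilon^5}\log\frac{n^2|A|d^L}{\delta}\Big)\quad\text{for SLP, where }L=\min(2K,n).$$

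Since $K\le n$, these imply (1) and (2) for each fixed $d$, and uniformly over $d\le1/\epsilon$. The second bound also covers the case $2K>n$.

## 6. Results in a Machine Repair Domain

This section is not needed for the proof. It shows that Condition 1 can hold, and that with the printed settings the constant in (1) must depend on $d$.

**The domain.** Take $n=K=1$ and $\epsilon=\delta=0.01$, with $d/2$ *working* states and $d/2$ *broken* states. Action *run* pays 1 when working and $2/3$ when broken. Action *repair* pays 0. The next state is working with probability $0.9$, except after running a broken machine, when that probability is $0.001$. Within its class the next state is uniform. Every policy is ergodic.

The average-reward optimality equation holds with gain $0.9$ and bias 1 on working states, 0 on broken ones. So $\pi^*$ repairs exactly when the machine is broken, $U^*=0.9$, and $T=90$.

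**Condition 1 holds.** Since *repair* has no parent, a model is insufficient only if *run* ignores the state. In such a model, if the $(t-1)$-step values have range at most $1/3$, then *run* is strictly best everywhere, and the $t$-step values have range $1/3$. By induction the plan always runs. In the true FMDP the machine then works at step $t\ge0$ with probability at most $0.9^t+0.01$. The expected return is at most $2/3+10.9/270<0.71<U^*-3\epsilon$.

**The printed test misses the parent.** Let $N=\lceil\Gamma d\log d\rceil$ for any constant $\Gamma>0$, and let $d\to\infty$. The printed settings have $m_0\le m_1=\Theta(\log d)$ and $\sigma_0\ge c^{-1/2}$, where $c\ge m_1$ is the smaller of the two counts in the comparison.

Each outcome has conditional probability at most $2/d$. For $m_1\le c\le N$, a given outcome therefore occurs at least $r=\lceil\sqrt c\,\rceil$ times among the first $c$ visits of a given counter with probability at most

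$$\binom cr(2/d)^r\le(2e\sqrt N/d)^{\sqrt{m_1}}.$$

There are $O(d^2N)$ such choices. So, with probability tending to 1, every empirical probability based on $c\ge m_1$ visits is below $c^{-1/2}$, and the parentless model is selected throughout.

A regular phase with a flagged action plays such an action by its last step, so there are only $O(\log d)$ of these phases. All other regular phases always run. Exploratory phases occupy at most a fraction $1/97+o(1)$ of the time. By the Azuma–Hoeffding bound, the return is below $0.73$ with probability tending to 1. Bound (1) with an absolute constant would promise $0.83$.

## 7. Conclusion and Future Work

The guarantee for LSE-RMax follows from one confidence event, one telescoping sum, the objective $G+2q$, and a count of escapes. Condition 1 enters once, to turn a single quiet phase into permanent knowledge of the parents. This proof leaves open whether the printed bonus $T$ suffices under Condition 1, and how far the factor $d^2$ can be reduced.
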